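# On the Approximability of Weighted Model Integration with Few Coupling Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

*Weighted model integration* (WMI) extends weighted model counting to formulas over Boolean and real variables. On DNF formulas it has an FPRAS for concave weights, but the piecewise polynomial weights that are standard in WMI need not be concave. We consider independent blocks of variables, with weights from a fixed finite set of piecewise polynomials. A clause may contain any number of constraints inside blocks and at most $W$ constraints across blocks. For which weights does a small $W$ make approximation tractable?

We give a complete answer. Call a weight *doubling* if the two halves of every segment in the convex hull of its support have comparable mass. If all weights are doubling, then WMI on DNF formulas has a randomized approximation scheme whose running time is $2^{\tilde O(W)}$ times a polynomial. Otherwise, approximation is NP-hard for a single clause with $W=2$. Under Gap-ETH, the exponent is optimal up to logarithmic factors for every weight that is not log-concave. For one clause and fixed $W$, we also give a deterministic FPTAS.

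## 1 Introduction

*Weighted model counting* is a common target for reductions from probabilistic inference. *Weighted model integration* (WMI) plays the same role for models that also have real variables (Belle, Passerini, and Van den Broeck 2015). Its input is a formula over Boolean atoms and linear inequalities, together with a weight function, which is usually piecewise polynomial.

Formulas in *disjunctive normal form* (DNF) arise as lineages of queries over probabilistic databases. Their weighted model count has a *fully polynomial randomized approximation scheme* (FPRAS) (Karp, Luby, and Madras 1989). Abboud, Ceylan, and Dimitrov (2020) extended this to WMI with concave weights, by a reduction to volumes of convex bodies.

Concavity, and even log-concavity, excludes bimodal histograms, most mixtures, and polynomials as simple as $x^2$ on $[-1,1]$. Database instances, however, have another kind of structure. Their variables form small independent *blocks*, one per tuple. Selections constrain single blocks, and only a few conditions, such as bounds on sums, *couple* different blocks. In discrete models this does not help, since two coupling inequalities encode Subset Sum. This leads to our question: for which continuous weights does a small number of coupling constraints make WMI approximable?

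The answer is a doubling condition on line segments. The algorithm rests on the following fact. After a suitable exponential tilt, $W$ constraints can confine only $O(W)$ blocks to small regions. For doubling weights, the effect of each confined block is captured by one local average, even where the weight has zeros. A weight that is not doubling has gaps or arbitrarily steep drops, and these can simulate discrete choices. Our contributions are as follows:

- We give an algorithm, TiltWMI, which approximates WMI on DNF formulas with doubling weights in time $2^{O(W\log^5W)}$ times a polynomial. Here $W$ bounds the number of coupling constraints per clause, and their coefficients are arbitrary.
- We derandomize it for one clause and fixed $W$. This includes the volume of a cube cut by a fixed number of halfspaces with coefficients of any sign.
- We prove that *every* piecewise polynomial weight that is not doubling makes approximation NP-hard at $W=2$.
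- We show that, under Gap-ETH, exponential dependence on $W$ is necessary for every weight that is not log-concave.

Complete proofs are given in the appendix.

## 2 Preliminaries

### 2.1 Piecewise Polynomial Weights

A *piecewise polynomial* $f$ on $\mathbb R^d$ is given by finitely many rational hyperplanes and a rational polynomial for each open cell of their arrangement. Each polynomial is nonnegative on its cell, and is zero if the cell is unbounded. We set $f=0$ on the hyperplanes, and write $\Omega_f$ for the closed convex hull of $\{f>0\}$. We call $f$ *log-concave* if it agrees almost everywhere with a log-concave function.

We call $f$ **doubling** if there is a constant $D$ such that
$$\int_I f\le D\int_{I'}f$$
for every segment $I\subseteq\Omega_f$ and each of its two halves $I'$.

**Example 1.** The following are doubling: every nonnegative polynomial on a convex polytope, every piecewise polynomial that is concave on $\Omega_f$, and every histogram with convex support. The function equal to $x^2$ on $(-1,0)$ and to $2x^2$ on $(0,1)$ is doubling. The function equal to $x^2$ on $(-1,0)$ and to $x^4$ on $(0,1)$ is not, as the segments $[-t,t]$ show. ∎

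### 2.2 Weighted Model Integration

A *literal* is a Boolean variable, a rational linear constraint on real variables, or the negation of either. A *clause* is a conjunction of literals, and a DNF is a disjunction of clauses. For a formula $\phi$ and a weight function $w$,
$$\mathrm{WMI}(\phi)=\sum_{\mathbf v}\int_{\{\mathbf x\,:\,\phi(\mathbf x,\mathbf v)\}}w(\mathbf x,\mathbf v)\,d\mathbf x .$$

A *factor* is a function $F(x,v)$ of finitely many real and Boolean variables that is piecewise polynomial in $x$ for each $v$. Its *marginals* are the nonzero functions $\sum_{v\models\sigma}F(\cdot,v)$, where $\sigma$ is a partial Boolean assignment.

Fix a finite set $\mathcal F$ of factors. An instance of $\mathrm{WMI}(\mathrm{DNF},\mathcal F)$ consists of a DNF with $k$ clauses, disjoint blocks of variables, and a factor from $\mathcal F$ for each block. Any remaining variables are Boolean and have rational probabilities given in the input. The weight function is the product of all factors and probabilities.

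A linear literal is *local* if it mentions only one block, and *coupling* otherwise. The *coupling width* $W$ is the largest number of coupling literals in a clause. We write $L$ for the input length.

The letters $c,C$ denote positive constants that depend only on $\mathcal F$ and may change between occurrences. We write $X\asymp Y$ for $cY\le X\le CY$, and $B_r$ for the closed ball of radius $r$ about the origin.

### 2.3 Approximations with Guarantees

An $(\epsilon,\delta)$-*approximation* is within a factor $1\pm\epsilon$ of the true value with probability at least $1-\delta$. An FPRAS computes one in time $\mathrm{poly}(L,1/\epsilon,\log(1/\delta))$. An FPTAS does so deterministically.

We use the bootstrapping theorem of Sinclair and Jerrum (1989) in the following form. Consider a binary tree whose leaves have exactly computable nonnegative rational weights. Suppose that a procedure estimates the total weight below any node within a factor $R$. Then an $(\epsilon,\delta)$-approximation of the total weight can be computed with a number of calls and steps polynomial in $R$, the depth, the bit lengths, $1/\epsilon$, and $\log(1/\delta)$. Their statement has unit weights. The weighted form follows by scaling and rounding to integers, and attaching that many unit leaves to each leaf.

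## 3 Weighted Model Integration with Doubling Weights

Our main result is the following dichotomy. It combines Theorems 5 and 8.

**Theorem 1.** *Let $\mathcal F$ be a finite set of factors.*

1. *If all marginals of $\mathcal F$ are doubling, then $\mathrm{WMI}(\mathrm{DNF},\mathcal F)$ has an $(\epsilon,\delta)$-approximation algorithm with running time $2^{O(W\log^5W)}\,\mathrm{poly}(L,1/\epsilon,\log(1/\delta))$.*
2. *Otherwise, it is NP-hard to approximate within any constant factor, even for one clause with $W=2$.*

In the rest of this section, all marginals are doubling.

### 3.1 Doubling Weights and Their Tilts

Doubling weights satisfy a Remez inequality on every convex body, however thin.

**Lemma 2.** *Let $f$ be doubling. There is a constant $\kappa$ such that, for every convex body $K\subseteq\Omega_f$ and every $E\subseteq K$ of positive measure,*
$$\sup_Kf\le C\,(|K|/|E|)^{\kappa}\sup_Ef. \tag{1}$$
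*Consequently, for all $t>0$,*
$$|\{x\in K: f(x)\le t\sup\nolimits_Kf\}|\le Ct^{1/\kappa}|K|, \tag{2}$$
$$\operatorname{avg}_Kf\asymp\sup_Kf,\qquad \operatorname{avg}_K\log f\ge\log\sup_Kf-C. \tag{3}$$

This gives uniform control over all restrictions and exponential tilts of $f$. For $a>0$, let $b$ be the probability density
$$b(x)=\prod_{j=1}^d\frac1a\cos^2\frac{\pi x_j}{2a}\quad\text{on }[-a,a]^d.$$

**Lemma 3.** *There are constants $r,a,p\in(0,1/2]$ with the following property. Let $K\subseteq\Omega_f$ be a convex body, and let $t\in\mathbb R^d$. Take the probability density proportional to $f(x)e^{\langle t,x\rangle}$ on the interior of $K$, and choose affine coordinates in which it has mean zero and identity covariance. It can then be written as $q=hg$, where $h$ is a positive multiple of $f$, and $g$ is log-affine on the interior of $K$ and zero elsewhere, so that:*

1. *$[-a,a]^d\subseteq B_r\subseteq\operatorname{int}K$, $\ \sup_{B_r}h=1$, and $g\asymp1$ on $B_r$;*
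2. *$g(x),q(x)\le Ce^{-c|x|}$;*
3. *$q\ge\frac p2\big(b(\cdot-z)+b(\cdot+z)\big)$ for some $z\in B_r$.*

Note that $q$ can vanish at its own mean.

### 3.2 Estimating the Weight of a Clause

Consider one clause. Constant literals can be evaluated, disequalities can be dropped, and a nontrivial equality gives weight zero. Summing over the Boolean variables leaves a known multiple of
$$Z(y)=\int_{K_1\times\dots\times K_n}\mathbf 1\Big[\sum_i\tilde A_ix_i\le y\Big]\prod_if_i(x_i)\,dx .$$
Here the $f_i$ are marginals, and the polytopes $K_i\subseteq\Omega_{f_i}$ come from the local literals. By adding redundant inequalities, we assume that there are exactly $W\ge2$ rows, all nonzero. By (2), $Z(y)>0$ exactly when the domain has an interior point, which linear programming decides.

We add a slack variable for each row. Each is a new block of weight $1$ on an interval $[0,U]$, where $U$ is so large that it never binds. The constraints become $\tilde Ax=y$. For a matrix $A$ of full row rank, $\int_{Ax=y}$ denotes the surface integral divided by $\sqrt{\det AA^T}$. Thus $Z(y)=\int_{\tilde Ax=y}\prod_i f_i\mathbf 1_{K_i}$.

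**Tilting.** Define
$$\Lambda(\theta)=\sum_i\log\int_{K_i}f_i(x)e^{\langle\theta,\tilde A_ix\rangle}dx,$$
and suppose that $\nabla\Lambda(\theta)=y$. Let $\Gamma_i$ be the covariance of the tilted block $i$, and let $q_i=h_ig_i$ be its density after centering and multiplying by $\Gamma_i^{-1/2}$. We keep the name $K_i$ in these coordinates. Put
$$\Gamma=\sum_i\tilde A_i\Gamma_i\tilde A_i^T,\qquad A_i=\Gamma^{-1/2}\tilde A_i\Gamma_i^{1/2},\qquad A=(A_1,A_2,\dots).$$
Then $AA^T=I_W$, and a change of variables gives
$$Z(y)=\frac{e^{\Lambda(\theta)-\langle\theta,y\rangle}}{\sqrt{\det\Gamma}}\,\rho,\qquad \rho=\int_{Ax=0}\prod_iq_i(x_i). \tag{4}$$

**Confined blocks.** The orthogonal projection onto $\ker A$ has diagonal blocks $\Pi_i=I-A_i^TA_i$. They are positive definite: the slack variables leave the original variables free and no row is zero, so $\ker A$ projects onto every block. Define
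$$H=\{i:\|A_i\|^2>p/4\},\qquad E_i=\Pi_i^{1/2}[-a,a]^{d_i},\qquad m_i=\operatorname{avg}_{E_i}q_i,$$
where $d_i$ is the dimension of block $i$. Since $\sum_i\|A_i\|_F^2=W$, we have $|H|\le4W/p$.

The number $\rho$ can be exponentially small in $L$ even for constant $W$, because a block can be confined near a zero of its weight. The next theorem shows that the averages $m_i$ account for this, up to a factor that depends only on $W$.

**Theorem 4.** $\displaystyle\quad e^{-CW\log^5W}\prod_{i\in H}m_i\ \le\ \rho\ \le\ W^{CW}\prod_{i\in H}m_i.$

*Proof sketch.* The upper bound follows from the polynomial growth in (1) and a Fourier bound on sections of product densities. For the lower bound, Lemma 3 lets us replace a random subset of the blocks by smooth bumps. Small shifts of the bumps, and of $O(W\log^4W)$ influential blocks, cancel the fluctuations of all other blocks. Symmetrizing about the shifted point gives a log-concave measure on the constraint subspace. Under this measure, Jensen's inequality and (3) handle the zeros one block at a time. ∎

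### 3.3 TiltWMI is a Fixed-Parameter Approximation Scheme

> **Algorithm 1: TiltWMI**$(\phi,\epsilon,\delta)$
>
> 1. Form the binary tree that branches first on the Boolean variables and then on polynomially many binary digits of the real variables.
> 2. Estimate the weight below a node $\nu$ by the sum of ClauseEstimate$(\psi\wedge\nu)$ over the clauses $\psi$ of $\phi$.
> 3. Run the Sinclair–Jerrum procedure with these estimates.
>
> **ClauseEstimate**$(\psi)$
>
> 1. Return $0$ if $\psi$ has weight zero.
> 2. Minimize $\Lambda(\theta)-\langle\theta,y\rangle$, and compute $\Gamma$, $H$, and the $m_i$.
> 3. Return (4) with $\prod_{i\in H}m_i$ in place of $\rho$, times the Boolean multiplier.

A node of the tree is a conjunction of Boolean and local literals, so it does not increase the coupling width.

**Theorem 5.** *TiltWMI computes an $(\epsilon,\delta)$-approximation of $\mathrm{WMI}(\phi)$ in time $2^{O(W\log^5W)}\,\mathrm{poly}(L,1/\epsilon,\log(1/\delta))$. In particular, it is an FPRAS when $W=O(\log L/(\log\log L)^5)$.*

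The constants depend only on the block dimension, the degree, the number of hyperplanes, and $D$. The factors can therefore be part of the input if these parameters are bounded. An example is a product of arbitrary nonnegative univariate polynomials of bounded degree on a box.

### 3.4 Derandomizing TiltWMI for One Clause

Theorem 4 also reduces relative approximation to additive approximation of an expectation in $O(W)$ dimensions. Dynamic programming can compute this expectation.

**Theorem 6.** *For every fixed $W$, the weight of a single clause has an FPTAS, with running time $(L/\epsilon)^{O(W^2)}$.*

## 4 Limits of Approximability

A weight that is not doubling either has a gap in its support or has arbitrarily steep drops. The drops can be found efficiently.

**Lemma 7.** *Suppose that $f$ is not doubling but is positive almost everywhere on $\Omega_f$. Given rationals $\eta\in(0,1)$ and $R>1$ in binary, one can compute in polynomial time a rational parametrized line, contained in no hyperplane of $f$, with the following properties. The restriction $\chi$ of $f$ to the line is a single nonzero polynomial on $(0,1)$, and*
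$$\int_{-\eta}^0\chi\ \ge\ R\int_0^1\chi .$$

**Theorem 8.** *If some marginal of $\mathcal F$ is not doubling, then approximating $\mathrm{WMI}(\mathrm{DNF},\mathcal F)$ within any constant factor is NP-hard, even for one clause with $W=2$.*

*Proof sketch.* We restrict every block to a thin tube around the line from Lemma 7. A block then pays a large fixed penalty for taking a positive value. Two inequalities force at least $j$ blocks to pay it, and exactly $j$ suffice if and only if a given Subset Sum instance has a solution of size $j$. ∎

The hardness need not come from satisfiability. For the last weight in Example 1, linear programming decides whether the integral is positive.

**Theorem 9.** *Suppose that some marginal of $\mathcal F$ is not log-concave. Under the randomized Gap Exponential Time Hypothesis (Gap-ETH), no randomized algorithm approximates the weight of a clause within a factor $2$ in time $2^{o(W)}\mathrm{poly}(L)$.*

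Known algorithms cover the clauses that these two theorems leave out. With $W\le1$, one can discretize and apply the FPTAS of Li and Shi (2014). With log-concave marginals, one can apply log-concave integration for any $W$ (Applegate and Kannan 1991; Lovász and Vempala 2006).

## 5 Related Work

The starting point of this work is the FPRAS of Abboud, Ceylan, and Dimitrov (2020). It allows any number of coupling constraints and a concave weight over all real variables. We require independent blocks, and in exchange classify all piecewise polynomial weights, with arbitrary dependence on the Boolean variables of a block. Tractability of *exact* WMI has been studied through the primal graph (Zeng et al. 2020). In our setting, one constraint can make that graph complete, and exact computation is #P-hard already for a cube and one halfspace (Dyer and Frieze 1988).

Ando and Kijima (2016) give an FPTAS for the volume of a cube cut by a fixed number of halfspaces with nonnegative coefficients. Gunluk (2026) extends this to monotone separable convex constraints, and observes that the underlying lattice-point counting problem becomes NP-hard with arbitrary signs. For linear constraints, Theorem 6 removes the sign restriction and allows doubling weights.

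The closest predecessor of Theorem 4 is the estimate of Barvinok and Rudelson (2021), which builds on Barvinok and Hartigan (2010). It uses the tilting identity (4) to approximate the volume of a codimension-$W$ slice of the orthant within a factor $C^W$. Its lower bound relies on log-concavity, and no correction such as $\prod m_i$ arises. Koehler, Lee, and Risteski (2022) combine tilting with rejection sampling for Ising models with low-rank interactions.

Our doubling condition is a version, for segments, of the condition that Caffarelli (1991) used for the Monge–Ampère equation. The passage from segments to bodies in Lemma 2 is the argument of Brudnyi and Ganzburg (1973). Extracting a smooth component from a distribution is the splitting technique of Doeblin and Nummelin. Lemma 10 below is a weaker, blockwise analogue of a bound of Rudelson and Vershynin (2015).

## 6 Summary and Outlook

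We classified all finite sets of piecewise polynomial factors by the approximability of WMI at small coupling width. Doubling weights give a fixed-parameter scheme, and all other weights are hard at width two.

The factor $\log^5W$ between Theorems 5 and 9 remains open. Our reductions use local literals in every block, so a classification that also counts these literals may have more tractable cases. We have not addressed factors that share variables, or the practical size of the constants.

## A Proofs of Main Results

Let $\Delta$ bound the degrees of the marginals. The hyperplanes of a marginal cut any line not contained in one of them into at most $s$ *pieces*, where $s$ is a constant.

Remez's inequality states that $\sup_I|P|\le(4|I|/|E|)^\Delta\sup_E|P|$ for a polynomial $P$ of degree at most $\Delta$, an interval $I$, and a measurable $E\subseteq I$. If $P\ge0$ on $I$, it follows that $\operatorname{avg}_IP\asymp\sup_IP$, and that
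$$\int_IP\le C(|I|/|J|)^{\Delta+1}\int_JP\quad\text{for every subinterval }J. \tag{5}$$

### A.1 Proof of Lemma 2

Let $I\subseteq\Omega_f$ be a segment contained in no hyperplane of $f$. A subsegment $J$ of a segment $J'\subseteq I$ contains a dyadic part of $J'$ of length at least $|J|/4$. Iterating the doubling condition therefore gives
$$\int_{J'}f\le C(|J'|/|J|)^C\int_Jf. \tag{6}$$

We first show that $\sup_If\le C\operatorname{avg}_If$. Start with a piece $J$ of $I$ such that $\sup_Jf=\sup_If$. If $|J|<|I|/(2s)$, choose $J\subseteq J'\subseteq I$ with $|J'|=2s|J|$. Then $J'$ contains a segment $J''$ of length $2|J|$ inside a single piece $J_1$. By (6),
$$\sup_{J_1}f\ge\operatorname{avg}_{J''}f\ge c\operatorname{avg}_Jf\ge c\sup_Jf.$$
The piece $J_1$ is strictly longer than $J$. After at most $s$ such steps, we reach a piece of length at least $|I|/(2s)$ with supremum at least $c\sup_If$. This proves the claim.

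Now let $E\subseteq I$ have relative measure $\lambda$. Some piece $J$ satisfies $|E\cap J|\ge\lambda|I|/s$. Remez's inequality, (6), and the claim give
$$\sup_Ef\ge c\lambda^\Delta\sup_Jf\ge c\lambda^\kappa\sup_If$$
for a constant $\kappa$.

Finally, let $K$ be a convex body, and take $x\in K$ with $f(x)>0$. Polar coordinates about $x$ show that $E$ has relative measure at least $|E|/(2d|K|)$ on some segment from $x$ to $\partial K$. Applying the one-dimensional bound to this segment proves (1).

Applying (1) to $K\subseteq\Omega_f$ shows that $\sup_Kf>0$. Taking $E$ to be a sublevel set then gives (2), and integrating (2) gives (3). ∎

### A.2 Proof of Lemma 3

Put $\ell(x)=\max_{x'\in K}\langle t,x'\rangle-\langle t,x\rangle$ and $K(u)=\{x\in K:\ell(x)\le u\}$. By John's theorem, we can choose coordinates with $B_1\subseteq K(1)\subseteq B_d$. Scale $f$ so that $\sup_{K(1)}f=1$.

For $u\ge1$, the body $K(u)$ lies in the $u$-fold dilate of $K(1)$ about a point of $K$ where $\ell=0$. Together with (1), this gives
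$$|x|\le C(1+\ell(x)),\qquad f(x)\le C(1+\ell(x))^C\qquad(x\in K).$$
Hence $e^{-\ell}$, $fe^{-\ell}$, and $\ell fe^{-\ell}$ are all at most $Ce^{-c|x|}$ on $K$. By (3), $\int_Kfe^{-\ell}\asymp1$.

A probability density bounded by $Ce^{-c|x|}$ has bounded mean, bounded covariance, and bounded one-dimensional marginal densities. Its covariance thus lies between $cI$ and $CI$, and its mean $\mu$ is at distance at least $c$ from every supporting hyperplane of $K$. Passing to the coordinates of the lemma therefore changes lengths by constant factors only.

We have $\ell(\mu)=\mathbb E\,\ell\le C$. Since $\ell$ is affine and nonnegative on a ball of constant radius about $\mu$, it is at most $2C$ on that ball. The ball has constant relative volume in $K(2C+1)$, so the supremum of $f$ on it is $\asymp1$ by (1). Rescaling $f$ and $e^{-\ell}$ by constant factors gives $h$ and $g$ satisfying items 1 and 2, for any small enough $a$.

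By (2), we have $h(z),h(-z)\ge c$ for at least half of the points $z\in B_{r/2}$. Among them is a point for which both $\pm z$ are at distance at least a small constant $c'$ from all hyperplanes. On the balls of radius $c'$ about $\pm z$, the function $h$ is a polynomial bounded by $1$. Its gradient is therefore bounded on the balls of half that radius. For small $a$, it follows that $q\ge c$ on $\pm z+[-a,a]^d$. Item 3 holds for small $p$. ∎

### A.3 Proof of Theorem 4

By Lemmas 2 and 3, $m_i\asymp\sup_{E_i}h_i$, and $m_i\asymp1$ for $i\notin H$. Applying (1) to $E_i\subseteq K_i\cap\Pi_i^{1/2}B_R$ for $R\ge1$ gives
$$h_i(x)\le Cm_i\big(1+|\Pi_i^{-1/2}x|\big)^C\qquad(x\in K_i). \tag{7}$$

Let $\iota_i$ be the inclusion of block $i$ into the space of all coordinates. For $x\in\ker A$,
$$\Pi_i^{-1/2}x_i=O_ix,\qquad\text{where }O_i=\Pi_i^{-1/2}\iota_i^T(I-A^TA). \tag{8}$$
The matrix $O_i$ has orthonormal rows.

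**Lemma 10.** *Let $AA^T=I_W$, and let $\pi_i\le Ce^{-c|x|}$ be lower semicontinuous probability densities on the blocks. Then $\int_{Ax=y}\prod_i\pi_i\le(CW)^{CW}$ for every $y$.*

*Proof.* Every such density $\pi$ satisfies
$$|\hat\pi(\xi)|\le\exp\big(-c\min(|\xi|^2,1)\big).$$
Indeed, $1-|\hat\pi(\xi)|^2=\mathbb E[1-\cos(|\xi|T)]$, where $T$ is a one-dimensional projection of the difference of two independent samples. The density of $T$ is at most $Ce^{-c|t|}$. So, with probability at least $1/2$, the number $|\xi|T$ is at distance at least $c\min(|\xi|,1)$ from $2\pi\mathbb Z$.

Choose $W$ columns of $A$ with largest absolute determinant. By Cramer's rule, every column is a combination of them with coefficients in $[-1,1]$. In each block containing a chosen column, bound $\pi_i$ by $C$ times a product of densities proportional to $\operatorname{sech}(cx_j)$. This costs $C^W$ in total. The new densities still satisfy the displayed bound, and each one-dimensional factor also has Fourier transform at most $2e^{-c|\xi_j|}$.

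For $\xi\in\mathbb R^W$, let $S$ be the largest absolute inner product of $\xi$ with a chosen column. Then $|A_i^T\xi|\le CWS$ for all $i$, and $\sum_i|A_i^T\xi|^2=|\xi|^2$. On the modified blocks, take the geometric mean of the two Fourier bounds. The Fourier transform of the image of the product measure under $A$ is then at most
$$C^W\exp\Big(-cS-\frac{c|\xi|^2}{W^2(1+S)^2}\Big)\le C^W\exp\big(-c(|\xi|/W)^{2/3}\big).$$
Its integral is at most $(CW)^{CW}$, which proves the claim for almost every $y$. By Fatou's lemma, the section integral is lower semicontinuous in $y$, so the claim holds everywhere. ∎

#### Upper Bound

If $H$ is empty, Lemma 10 applies directly. Otherwise, let $\mathcal E$ consist of the rows of the matrices $O_i$ with $i\in H$, together with their negatives. These are $O(W)$ unit vectors. By (7), (8), and $|H|\le CW$, for any small constant $c_1$ and any $x\in\ker A\cap\prod_iK_i$,
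$$\prod_{i\in H}h_i(x_i)\le W^{CW}\prod_{i\in H}m_i\sum_{e\in\mathcal E}\exp(c_1\langle e,x\rangle).$$

Fix $e\in\mathcal E$. Consider the functions $g_i\exp(c_1\langle e_i,\cdot\rangle)$ for $i\in H$, and $q_i\exp(c_1\langle e_i,\cdot\rangle)$ for $i\notin H$. All are at most $Ce^{-c|x|}$. The former have mass $\asymp1$. The latter have mass between $1$ and $\exp(C|e_i|^2)$, because $q_i$ is centered. The product of all masses is thus at most $C^W$. Normalizing, applying Lemma 10, and summing over $e$ gives the upper bound.

#### Lower Bound

**Step 1: Splitting.** Let $V$ be the span of the rows of $A$ and the coordinate vectors of the blocks in $H$. Then $\dim V\le CW$. Let $P$ be the orthogonal projection onto $V$. For a constant $c_0$, chosen small enough in Steps 2 and 3, put
$$\lambda=c_0/\log^2W,\qquad G=\{i:\operatorname{tr}(\iota_i^TP\iota_i)>\lambda^2\}.$$
Then $H\subseteq G$ and $|G|=O(W\log^4W)$. Since $A^TA\preceq P$, we have $\|A_i\|_F^2\le\lambda^2$ for $i\notin G$.

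For $i\notin G$, Lemma 3 lets us sample from $q_i$ as follows. With probability $p$, *mark* $i$, choose $Y_i=\pm z_i$ uniformly, and add an independent sample from $b$. Otherwise, draw $Y_i$ from the remaining density, which is centered and at most $2q_i$.

Set $Y_i=0$ for $i\in G$. Let $J$ consist of $G$ and the marked blocks. Given $J$, the $Y_i$ are independent and centered, with uniformly exponential tails. By Fubini's theorem,
$$\rho\ge\mathbb E\,\mathcal I(J,Y),\qquad \mathcal I(J,Y)=\int_{A_Jx=-AY}\ \prod_{i\in G}q_i(x_i)\prod_{i\in J\setminus G}b(x_i), \tag{9}$$
where we set $\mathcal I=0$ if $A_J$ does not have full row rank.

**Step 2: The set $J$ preserves norms.** Let $\omega_i=\lambda$ for $i\in G$ and $\omega_i=1$ otherwise. Define
$$M_0=\sum_i\omega_iA_iA_i^T\succeq\lambda I,\qquad M=\sum_{i\in J}\omega_iA_iA_i^T.$$
We claim that, with probability at least $1/2$,
$$|z_J|^2\ge\tfrac p2|z|^2\ \text{ for all }z\in V,\qquad M\succeq\tfrac p2M_0. \tag{10}$$

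We use the matrix Chernoff bound (Tropp 2012). Consider a sum of independent positive semidefinite $N\times N$ matrices, each of norm at most $R$, whose expectation is at least $pI$. Its least eigenvalue is below $p/2$ with probability at most $Ne^{-p/(8R)}$.

Apply this to the terms $\mathbf 1_{i\in J}P\iota_i\iota_i^TP$ on $V$, and to the terms $\mathbf 1_{i\in J}\omega_iM_0^{-1/2}A_iA_i^TM_0^{-1/2}$. In both sums, the terms with $i\notin G$ have norm at most $\lambda$. The other terms are deterministic and can be split into small parts. The failure probability is at most $CWe^{-p/(8\lambda)}\le1/2$.

**Step 3: Cancelling the fluctuations.** Fix $J$ satisfying (10), and define
$$v_i=-\omega_iA_i^TM^{-1}AY\qquad(i\in J).$$
Then $A_Jv=-AY$. Put $\ell_i=\omega_i\operatorname{tr}(A_i^TM^{-1}A_i)$. These numbers sum to $W$. We have $\ell_i\le d_i$ for all $i\in J$, and $\ell_i\le2\lambda/p$ for $i\in J\setminus G$.

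Let $\sigma_i$ be the Frobenius norm of the linear map $(Y_j)_{j\notin G}\mapsto v_i$. Since $\sum_{j\notin G}A_jA_j^T\preceq M_0\preceq(2/p)M$,
$$\sigma_i^2\le(2/p)\,\omega_i\ell_i\le C\lambda,\qquad\sum_i\sigma_i^2\le CW.$$
The bound $\mathbb Ee^{\langle\xi,Y_j\rangle}\le e^{C|\xi|^2}$ holds for $|\xi|\le c$. It gives
$$\Pr[\,|v_i|>a/8\,]\le Ce^{-c/\sigma_i}\le C\sigma_i^2e^{-c/\sqrt\lambda}.$$
These constants do not depend on $c_0$, so the probabilities sum to at most $1/4$ for small $c_0$. Moreover, $\mathbb E(|v|^2+|PY|^2)\le CW$. By Markov's inequality, with probability at least $1/4$ over $(J,Y)$, we have both (10) and
$$\max_i|v_i|\le a/8,\qquad |v|+|PY|\le C\sqrt W. \tag{11}$$
Fix such a pair $(J,Y)$.

**Step 4: Moving away from the zeros.** Let $\Pi^J$ be the orthogonal projection onto $\ker A_J$, with diagonal blocks $\Pi_i^J$. We claim that
$$\Pi_i^J\succeq c\,\Pi_i\qquad(i\in G). \tag{12}$$
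Writing $z=\iota_iu-A^T\xi$, we have
$$\langle u,\Pi_iu\rangle=\min_\xi|z|^2,\qquad\langle u,\Pi_i^Ju\rangle=\min_\xi|z_J|^2.$$
If $i\in H$, then $z\in V$ and (10) applies. If $i\in G\setminus H$, then
$$|z_J|^2\ge|(A^T\xi)_J|^2-|A_i^T\xi|^2\ge\tfrac p4|\xi|^2\ge\tfrac p4|z_{J^c}|^2.$$
This proves (12).

For $i\in G$, define $T_i=\Pi^J\iota_i(\Pi_i^J)^{-1}\Pi_i^{1/2}$. This map takes values in $\ker A_J$ and has norm at most $C$ by (12). Block $i$ of $T_iu$ equals $\Pi_i^{1/2}u$.

Draw independent uniform points $u_i\in B_{c/|G|}$, and set
$$x^\circ=v+\sum_{i\in G}T_iu_i.$$
For small $c$, we always have $A_Jx^\circ=-AY$, $\ \max_i|x_i^\circ|\le a/4$, and $|x^\circ|\le C\sqrt W$.

We also have $|\Pi_i^{-1/2}x_i^\circ|\le C\sqrt W$ for every $i\in G$. This is immediate for $i\notin H$. For $i\in H$, extend $x^\circ$ by zero outside $J$. The vector $Y+x^\circ$ lies in $\ker A$, and its block $i$ is $x_i^\circ$. The rows of $O_i$ lie in $V$, so (8) and (11) give
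$$|\Pi_i^{-1/2}x_i^\circ|\le|P(Y+x^\circ)|\le C\sqrt W.$$

Condition on all $u_j$ with $j\ne i$. Then $x_i^\circ$ is uniform on a translate of $\Pi_i^{1/2}B_{c/|G|}$. This translate lies in $K_i\cap\Pi_i^{1/2}B_{C\sqrt W}$, a convex body that contains $E_i$ and whose volume is at most $W^C$ times that of the translate. By (2),
$$\Pr[h_i(x_i^\circ)\le tm_i]\le W^Ct^{1/\kappa}.$$
By a union bound, we can fix $x^\circ$ so that
$$h_i(x_i^\circ)\ge W^{-C}m_i\qquad\text{for all }i\in G. \tag{13}$$

**Step 5: Symmetrization.** Define
$$\beta(z)=\prod_{i\in J}\sqrt{b(x_i^\circ+z_i)\,b(x_i^\circ-z_i)}.$$
This function is even, log-concave, and a product over single coordinates. Consider a coordinate in which $x^\circ$ equals $2a\alpha/\pi$, so that $|\alpha|\le\pi/8$. Its factor is
$$a^{-1}\big(\cos^2(\pi z/2a)-\sin^2\alpha\big)_+\qquad(|z|\le a),$$
whose integral is at least $1-2\sin^2\alpha\ge e^{-C\alpha^2}$. Hence $\int\beta\ge e^{-C|x^\circ|^2}\ge e^{-CW}$.

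Project the probability density $\beta/\int\beta$ onto the $W$-dimensional space $(\ker A_J)^\perp$. By Prékopa's theorem, the result is even and log-concave, so it is largest at the origin. Its second moment is at most $a^2W$. Half of its mass therefore lies in a ball of radius $a\sqrt{2W}$, which has volume at most $C^W$. Since also $\det A_JA_J^T\le1$, we obtain
$$\int_{A_Jz=0}\beta\ge e^{-CW}.$$

Let $\nu$ be the probability measure on $\ker A_J$ with density proportional to $\beta$. Lemma 3 gives $q_i\ge c\,h_ib$. In (9), pair the points $x^\circ\pm z$ and apply the AM–GM inequality. Jensen's inequality and the symmetry of $\nu$ then give
$$\mathcal I(J,Y)\ge c^{|G|}e^{-CW}\exp\Big(\sum_{i\in G}\mathbb E_\nu\log h_i(x_i^\circ+z_i)\Big).$$

By (12), $\ker A_J$ projects onto block $i$. Thus $x_i^\circ+z_i$ has a log-concave density that is symmetric about $x_i^\circ$ and supported in $[-a,a]^{d_i}\subseteq K_i$. This density is a mixture of uniform distributions on its superlevel sets, which are convex and contain $x_i^\circ$. By (3),
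$$\mathbb E_\nu\log h_i(x_i^\circ+z_i)\ge\log h_i(x_i^\circ)-C.$$
Combining this with (9) and (13) yields
$$\rho\ge\tfrac14\,e^{-CW}\,W^{-C|G|}\prod_{i\in G}m_i.$$
Since $|G|=O(W\log^4W)$ and $m_i\asymp1$ outside $H$, the lower bound follows. ∎

### A.4 Proof of Theorem 5

**Computing the clause estimate.** Here "poly" denotes a polynomial in the length of the clause instance. Suppose that $Z(y)>0$. The domain then contains a cube of side $2^{-\mathrm{poly}}$, so $Z(y)\ge2^{-\mathrm{poly}}$ by Lemma 2.

After adding the slack variables, $\prod_iK_i$ contains a ball of radius $2^{-\mathrm{poly}}$ about a solution of $\tilde Ax=y$. Integrate over a small cube in this ball, displaced in the direction $\tilde A^T\theta$. This shows that the convex function $\Psi(\theta)=\Lambda(\theta)-\langle\theta,y\rangle$ satisfies
$$\Psi(\theta)\ge2^{-\mathrm{poly}}|\theta|-\mathrm{poly}.$$
As $\Psi(0)\le\mathrm{poly}$, the minimizer has norm at most $2^{\mathrm{poly}}$.

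For $\theta$ of this size, the tilted integrals and moments can be computed to polynomially many bits in polynomial time. Subtract the maximum of the exponent, after which the mass is still at least $2^{-\mathrm{poly}}$. Discard the region where the exponent is below $-\mathrm{poly}$, and replace the exponential by a Taylor polynomial. Then integrate exactly over polytopes of fixed dimension (Baldoni et al. 2011).

The Hessian of $\Psi$ has norm at most $2^{\mathrm{poly}}$. The ellipsoid method therefore finds a rational $\theta$ for which $y'=\nabla\Lambda(\theta)$ agrees with $y$ to any polynomial number of bits. Theorem 4 applies exactly at $y'$. The difference $|Z(y')-Z(y)|\le2^{\mathrm{poly}}|y'-y|$ is negligible compared with $Z(y)$.

The remaining computations also need only polynomial precision:

- The eigenvalues of $\Gamma_i$ and $\Gamma$ are at least $2^{-\mathrm{poly}}$, because the tilted densities are at most $2^{\mathrm{poly}}$ and $\tilde A$ contains an identity matrix.
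- The eigenvalues of $\Pi_i$ are at least $2^{-\mathrm{poly}}$, because every $x_i$ extends to a vector in $\ker A$ of norm at most $2^{\mathrm{poly}}|x_i|$. Hence $m_i\ge2^{-\mathrm{poly}}$ by Lemma 2.
- Membership in $H$ need not be decided exactly. Only $O(W)$ blocks are near the threshold, and each has $m_i\asymp1$.

Thus ClauseEstimate runs in deterministic polynomial time and is accurate within a factor $R_0=2^{O(W\log^5W)}$.

**Bootstrapping.** If all clauses have weight zero, return $0$. Otherwise $\mathrm{WMI}(\phi)\ge2^{-\mathrm{poly}(L)}$. At each node $\nu$, the sum of the clause estimates is within a factor $R=kR_0$ of $\mathrm{WMI}(\phi\wedge\nu)$.

A leaf consists of a Boolean assignment and a grid cell of side $\zeta$. If no hyperplane of $\phi$ crosses the cell, give the leaf its exact weight. This is zero or a product of integrals in fixed dimension. Give every other leaf its estimated weight.

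The crossed cells have total weight at most $2^{\mathrm{poly}(L)}\zeta$, so this changes the total by at most $R\,2^{\mathrm{poly}(L)}\zeta$. With $\log(1/\zeta)$ polynomial in $L$ and $\log(1/\epsilon)$, the relative change is at most $\epsilon/3$. The node estimates are within a factor $R^2$ of the modified subtree weights. The Sinclair–Jerrum theorem, with accuracy $\epsilon/3$, completes the proof. ∎

### A.5 Proof of Theorem 6

By (4) and Section A.4, it suffices to approximate $\rho$. By exhaustive search, choose $W$ columns $A_0$ of $A$ such that all entries of $A_0^{-1}A$ have absolute value at most $2$. Since $AA^T=I$, we have $\|A_0^{-1}\|\le\mathrm{poly}(L)$. The other coordinates, which we call *free*, parametrize $\ker A$.

Let $S$ consist of $H$ and the blocks containing a chosen column, so $|S|=O(W)$. Give each block outside $S$ the density $q_i$. Give each free coordinate inside $S$ a Laplace density proportional to $e^{-c|t|}$, with $c$ small. Take all of these to be independent. Then
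$$\rho=|\det A_0|^{-1}\prod_{i\in S}m_i\cdot\mathbb E\prod_{i\in S}\Phi_i(u_i),\qquad u_i=\Pi_i^{-1/2}x_i.$$
Here $\Phi_i$ is $q_i/m_i$ divided by the Laplace densities of the free coordinates of block $i$. By Theorem 4, for fixed $W$ the expectation is at least $L^{-O(W)}$. An additive error of $\epsilon L^{-O(W)}$ therefore suffices.

By (7) and Lemma 3, $\Phi_i(u_i)\le C(1+|u_i|)^C$. By (8), the linear map from the free coordinates to $u_i$ has singular values between $1$ and $\mathrm{poly}(L)$. This has two consequences. First, discarding the event that a free coordinate exceeds a suitable $\mathrm{poly}(L/\epsilon)$ in absolute value causes negligible error, and leaves $|u_i|\le\mathrm{poly}(L/\epsilon)$. Second, every unit linear form in $u_i$ has bounded density, by Lemma 10 with one row.

Let $\eta<1/4$. Except with probability $O(L\sqrt\eta)$, each $u_i$ is at distance at least $\sqrt\eta$ from the hyperplanes of $f_i$ and the facet hyperplanes of $K_i$, written in the coordinates $u_i$. On the ball of that radius about $u_i$, either $\Phi_i$ vanishes, or it is a product of two functions. One is a polynomial of degree at most $\Delta$ bounded by $\mathrm{poly}(L/\epsilon)$. The other is bounded and has a $C$-Lipschitz logarithm.

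Perturbing $u=(u_i)_{i\in S}$ by at most $\eta$ thus changes the expectation by at most $(L/\epsilon)^{O(W)}\sqrt\eta$. Choose $\eta=(\epsilon/L)^{CW}$.

The vector $u$ is a sum of $O(L)$ independent terms in dimension $O(W)$, each a linear image of a variable of bounded dimension. Discretize these variables, and round their images to a common grid, with total error at most $\eta$. The relevant part of the grid has $(L/\epsilon)^{O(W^2)}$ points. Successive convolutions give the law of the rounded sum, and hence the expectation. All integrals are evaluated as in Section A.4. ∎

### A.6 Proof of Lemma 7

For $Q>1$, consider the pairs $(x_0,x_1)$ of interior points of $\Omega_f$ such that:

- $x_0$ lies on no hyperplane of $f$, and on no zero set of a nonzero cell polynomial;
- the first half of $[x_0,x_1]$ has more than $Q$ times the mass of the second half.

Measure these masses in the parametrization by $[0,1]$. At segments contained in no hyperplane, they are continuous, piecewise rational functions of the endpoints. The set of such pairs is therefore open and semialgebraic. It is nonempty, because a segment that witnesses the failure of doubling can be perturbed into it.

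The description of this set is fixed apart from the coefficient $Q$. Cylindrical algebraic decomposition in fixed dimension finds a rational point in it in time polynomial in the bit length of $Q$ (Basu, Pollack, and Roy 2006). Let $\chi$ be the restriction of $f$ to the resulting line. By the choice of $x_0$, it is a nonzero polynomial on every piece of $[0,1]$.

Choose an interval $I_1\subseteq[1/2,1]$ of length $1/(2s)$ inside one piece. Given $I_j=[t_j,t_j+\ell_j]$ inside one piece, let $N_j=[t_j-\eta\ell_j,t_j]$, and proceed as follows.

1. If $\int_{N_j}\chi\ge R\int_{I_j}\chi$, rescale $I_j$ to $[0,1]$ and return the line.
2. Otherwise, if $0\in N_j$, stop with failure.
3. Otherwise, choose a subinterval of $N_j$ of length $\eta\ell_j/s$ inside one piece of $[0,1]$. Extend it to the left end of that piece, and call the result $I_{j+1}$.

The points $t_2>t_3>\cdots$ are left ends of pieces, so there are at most $s+1$ rounds. Hence $\ell_j\ge c\eta^{C}$ throughout. In case 3, inequality (5) gives
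$$\int_{I_{j+1}}\chi\le C\eta^{-C}R\int_{I_j}\chi.$$
If the procedure fails, the intervals $I_j$ and $N_j$ cover $[0,1/2]$, and so
$$\int_0^{1/2}\chi\le(CR/\eta)^C\int_{1/2}^1\chi.$$
Choosing $Q>(CR/\eta)^C$ excludes failure. ∎

### A.7 Proof of Theorem 8

Let $f$ be a marginal that is not doubling. We use $n$ blocks, with Boolean literals that give each of them the weight $f$.

**Restriction to a line.** Take a rational line contained in no hyperplane of $f$, and let $\chi$ be the restriction of $f$ to it. Complete its parameter $t$ to a rational affine coordinate system in which the line is an axis. Local literals can confine $t$ to an interval, and the other coordinates to $[0,\zeta]$.

The average of $f$ over these other coordinates differs from $\chi$ by at most $2^{\mathrm{poly}}\zeta$ in the $L^1$ norm, since both the breakpoints and the polynomials move by at most that much. Up to a known scale factor, we can therefore realize integrals of $\prod_i\chi(t_i)$ with any exponentially small additive error. It suffices to prove a gap for these integrals.

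Let $\alpha_1,\dots,\alpha_n\in\{1,\dots,U\}$ and $T$ be a Subset Sum instance, and put $\eta=1/(4nU)$.

**Case 1: $f$ vanishes on a subset of $\Omega_f$ of positive measure.** Then $f$ vanishes on an open part of $\Omega_f$, so the closure of $\{f>0\}$ is not convex. Some rational line thus passes from $\{f>0\}$ through an open region where $f=0$, and back into $\{f>0\}$. Parametrize it so that $[0,1]$ is a maximal run of zero pieces between two nonzero pieces. Impose
$$-\eta\le t_i\le1+\eta,\qquad T-\tfrac12\le\sum_i\alpha_it_i\le T+\tfrac12.$$
If some subset sums to $T$, the integral is at least $(c\eta^{\Delta+1})^n$. Otherwise it is zero.

**Case 2: $f$ is positive almost everywhere on $\Omega_f$.** We use the NP-hard variant that asks for a subset of a given size $j$. By (5), there is a rational $\gamma=c\eta^{\Delta+1}\le1$ such that $\int_{1-\eta}^1P\ge\gamma\int_0^1P$ for every polynomial $P$ of degree at most $\Delta$ that is nonnegative on $[0,1]$.

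Apply Lemma 7 with $R=(8/\gamma)^n$. Write $\mu_0=\int_{-\eta}^0\chi$ and $\mu_1=\int_0^1\chi$, so that $\mu_0\ge R\mu_1>0$. Impose $-\eta\le t_i\le1$ and the two coupling literals
$$\sum_i\alpha_it_i\ge T-\tfrac12,\qquad\sum_i(U-\alpha_i)t_i\ge jU-T-\tfrac12.$$

Suppose that a set $S$ of size $j$ sums to $T$. The constraints hold whenever $t_i\in[1-\eta,1]$ for $i\in S$ and $t_i\in[-\eta,0]$ for $i\notin S$. The integral is therefore at least
$$\gamma^n\mu_0^{n-j}\mu_1^j.$$

Suppose that no such set exists. For a feasible $t$, let $S=\{i:t_i>0\}$. Since $t_i\le\mathbf 1_{i\in S}$ and the coefficients are nonnegative integers,
$$\sum_{i\in S}\alpha_i\ge T,\qquad\sum_{i\in S}(U-\alpha_i)\ge jU-T.$$
Adding these inequalities gives $|S|\ge j$, and equality would force $\sum_{i\in S}\alpha_i=T$. Thus $|S|\ge j+1$, and the integral is at most
$$2^nR^{-1}\mu_0^{n-j}\mu_1^j.$$

The two bounds are rationals of polynomial length that can be computed in polynomial time, and their ratio is $4^n$. ∎

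### A.8 Proof of Theorem 9

Randomized Gap-ETH (Dinur 2016; Manurangsi and Raghavendra 2017) concerns 3-CNF formulas with $n$ variables and $\Theta(n)$ clauses. It states that no randomized $2^{o(n)}$-time algorithm distinguishes satisfiable formulas from those in which every assignment violates some fixed fraction of the clauses. By the linear-size reduction of Papadimitriou and Yannakakis (1991), we may assume that each variable occurs a bounded number of times.

Let $f$ be a marginal that is not log-concave. The functions $f_\zeta(x)=\int_{x+[0,\zeta]^d}f$ are continuous. If they were log-concave for all rational $\zeta>0$, then $\liminf_{\zeta\to0}\zeta^{-d}f_\zeta$ would be log-concave too. But this limit equals $f$ almost everywhere. Hence there are rational $\zeta,z,u$ such that the even continuous function
$$\Phi(t)=f_\zeta(z+tu)\,f_\zeta(z-tu)$$
satisfies $\Phi(1)>\Phi(0)$.

Let $t^*>0$ be the least maximizer of $\Phi$ on $[0,1]$, and normalize so that $\Phi(t^*)=1$. Fix a rational $\tau\in(t^*,3t^*)$. There is $\gamma>0$ such that $\Phi\le e^{-\gamma}$ on $[-\tau/3,\tau/3]$.

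For each propositional variable $j$, take one block confined to a cube on which $f\asymp1$. Let $t_j\in[-1,1]$ be its rescaled first coordinate. Add $N$ pairs of blocks, confined to the cubes $z\pm t_ju+[0,\zeta]^d$. Integrating out everything except $t_j$ leaves a weight $\asymp\Phi(t_j)^N$, with constants independent of $N$.

Represent the literals of variable $j$ by $\pm t_j$. For every 3-CNF clause, require its three literals to sum to at least $-\tau$. The resulting conjunction has coupling width $O(Nn)$.

Suppose that every assignment violates a constant fraction of the 3-CNF clauses. Round a feasible $t$ by its signs. Each violated clause contains a variable with $|t_j|\le\tau/3$, so there are at least $\xi n$ such variables for a constant $\xi>0$. The total weight is at most $C^ne^{-\gamma\xi Nn}$.

Suppose instead that the formula is satisfiable. Choose a constant $\eta\le(\tau-t^*)/3$ such that $\Phi\ge e^{-\gamma\xi/2}$ within distance $\eta$ of $\pm t^*$. Take the sign pattern of a satisfying assignment. Every $t\in[-1,1]^n$ whose coordinates are within $\eta$ of the corresponding values $\pm t^*$ is feasible. The total weight is at least $(c\eta)^ne^{-\gamma\xi Nn/2}$.

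For a large constant $N$, these bounds differ by a factor of at least $2^n$, and $W=O(n)$. A factor-$2$ approximation in time $2^{o(W)}\mathrm{poly}(L)$ would therefore contradict Gap-ETH. ∎
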